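# Evaluating Online Discount Mechanisms: A Tight Black-Box Lower Bound and Fast-Forwarding of UCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new online seller can use price discounts to earn reputation sooner. Xie, Ma and Lui proposed an upper confidence bound (UCB) algorithm that learns the discount from the exponential waiting times between sales. They evaluate it by replaying every sale. In this article, we study how far that evaluation can be improved. We first treat the mechanism as a black box. Suppose that ramping up takes $n$ sales at a constant buyer arrival rate, and that the largest discount multiplies demand by $D\ge2$. Then estimating the expected ramp-up time with small relative error $\epsilon$ and failure probability $\xi$ takes $\Theta(nD\epsilon^{-2}\log(1/\xi))$ calls to the mechanism. We then show that the UCB algorithm itself need not be replayed. For any fixed number of discount levels, its state after $n$ sales can be generated exactly, with probability $1-\eta$, using $(D/\alpha)^2\,\mathrm{polylog}(n/\eta)$ real-arithmetic operations and standard random draws. Here $\alpha$ is the seller's weight on time. The bound is uniform in the gaps between discount levels, but its exponent grows with the number of levels.

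**Additional Key Words and Phrases:** Reputation systems, price discounts, stochastic bandits, query lower bounds, sublinear-time simulation

## 1 INTRODUCTION

Buyers on E-commerce platforms prefer sellers with many positive ratings. A newcomer therefore sells slowly and collects ratings slowly. Xie, Ma and Lui [15] call the time needed to reach a target reputation the *ramp-up time*, and they shorten it with price discounts. Since the buyers' response is unknown, they select the discounts with a variant of the UCB algorithm [1].

A seller will want to know how long the ramp-up takes under such a mechanism and how much profit it costs. One of the main contributions of [15] concerns this question. It argues that exact evaluation is infeasible, and it gives Monte Carlo algorithms that simulate the sales one by one.

We address two challenges. The first is *finding the cost of evaluation when the mechanism can only be called*. The second is *deciding whether the sales must be replayed when the mechanism is UCB*. This second question is delicate because every sale raises the indices of all idle discount levels, at different speeds. A small change early in a run can alter later decisions. Limit theorems [5, 9, 10] approximate the pull counts of UCB, but they do not produce the counts of a given run. We make three contributions.

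— We prove that black-box estimation of the expected one-star ramp-up time takes $\Theta(nD\epsilon^{-2}\log(1/\xi))$ calls, for $D\ge2$ and small $\epsilon,\xi$ (Theorem 4.1). Hence the sample-size guarantee of [15] cannot hold for all adaptive mechanisms.

— We fast-forward the UCB algorithm of [15]. For a fixed number of levels and fixed $D/\alpha$, we obtain its exact state after $n$ sales in polylogarithmic time, with high probability (Theorem 5.7). To our knowledge, this is the first such result for a UCB algorithm whose bonus depends on the current round.

— We extend the method to sample the ramp-up time and profit over several stars. Ratings may be noisy, provided their mean is at least $1/2$ (Theorem 6.1).

The speed-up is asymptotic. Its exponent is large, and we do not claim a practical gain at present-day store sizes.

Sections 2 and 3 give the model and the objective. Section 4 treats black-box mechanisms, Section 5 treats UCB, and Section 6 adds multiple stars and human factors. Sections 7 and 8 discuss related work and conclude. The proofs are in the Appendix.

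## 2 SYSTEM MODEL

We use the model of [15]. Table 1 lists the main symbols.

**Table 1. Main Notations**

| Symbol | Meaning |
|---|---|
| $K=M+1$ | Number of discount levels (arms) |
| $P_m$, $D=P_M/P_0$ | Purchase probability at level $m$; largest demand multiplier |
| $n_j$, $\lambda_j$ | Score threshold and buyer arrival rate for $j$ stars |
| $T$, $G$ | Ramp-up time and short-term profit |
| $W_m$, $U_m$ | Centered random walk and index of arm $m$ |
| $\mathbf N(t)$ | Vector of pull counts after $t$ sales |
| $\gamma_m$ | Rate at which the index of arm $m$ rises while it is idle |

### 2.1 Reputation and Buyers

A seller starts with score $0$. Each sale independently adds $1$, $0$ or $-1$ to the score, with probabilities $P^+,P^0,P^-$. Ratings are *unbiased* if $P^+=1$. Thresholds $n_1<n_2<\cdots$ convert the score into stars, and the ramp-up ends when the score first reaches $n_s$.

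Level $m\in\{0,\dots,M\}$ offers a discount rate $d_m$ on the price $p$ and earns $u-pd_m$ per sale. With $j$ stars and level $m$, the wait for the next sale is exponential with rate $\lambda_jP_m$, where $0<P_0<\dots<P_M$. A *mechanism* maps the transaction history to the level of the next sale.

### 2.2 The Online Discount Algorithm

Write the wait for the $j$th sale at level $m$ as $E_{m,j}$ divided by its rate. The $E_{m,j}$ are independent standard exponentials. Given a weight $\alpha\in(0,1]$, put

$$\sigma_m=\frac{\alpha P_0}{P_m},\qquad \mu_m=-\sigma_m-(1-\alpha)\frac{pd_m}{u},\qquad W_m(k)=\sum_{j\le k}(1-E_{m,j}).$$

Then $\sigma\le\sigma_m\le1$, where $\sigma=\alpha/D$.

A *state* is a vector $\mathbf k$ of pull counts, and its *round* is $|\mathbf k|=\sum_mk_m$. Algorithms 2 and 3 of [15] first try each arm once. In state $\mathbf k$, they then pull the arm that maximizes $U_m(k_m,|\mathbf k|)$, where

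$$U_m(k,t)=\mu_m+\sigma_m\frac{W_m(k)}k+b(k,t),\qquad b(k,t)=\max\Big\{\frac{4\ln t}k,\sqrt{\frac{4\ln t}k}\Big\}.\tag{1}$$

We break ties in favor of the smallest $m$. The resulting states $\mathbf N(t)$ do not depend on the ratings or on the rates $\lambda_j$.

## 3 DESIGN OBJECTIVE

The infeasibility arguments of [15] count the terms of particular series, which does not bound the complexity of evaluation. For example, when $P^+>P^-$, Wald's identity shows that the ramp-up takes $n_s/(P^+-P^-)$ sales on average. This sums the series in Lemmas 6.3 and 6.4 of [15]. The real difficulty lies in adaptive mechanisms, for which we pose two problems.

**Problem 3.1 (Estimation).** Output $\widehat T$ such that $|\widehat T-\mathbb E[T]|\le\epsilon\,\mathbb E[T]$ with probability at least $1-\xi$.

**Problem 3.2 (Fast-forwarding).** For one realization of the $E_{m,j}$, output $\mathbf N(n)$ exactly with probability at least $1-\eta$.

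An *operation* is a real arithmetic step, comparison, rounding, square root or logarithm, or one draw from a gamma, beta or multinomial distribution.

We generate the walks lazily, as in [2, 8]. First draw the sum of $2^{\lceil\log_2n\rceil}$ exponentials. When needed, split the sum over a dyadic block of length $2j$ by an independent $\mathrm{Beta}(j,j)$ fraction. Each value $W_m(k)$ then costs $O(\log n)$ operations, and all values belong to one realization.

## 4 EVALUATING A BLACK-BOX MECHANISM

A black-box evaluator knows all model parameters. In one *call*, it submits any history and learns the level that the mechanism prescribes. It may be randomized and adaptive, and its histories need not come from actual runs.

**Theorem 4.1.** *Let $s=1$, $n=n_1\ge2$, $P^+=1$, $D\ge2$, $\epsilon\le1/100$ and $\xi\le1/8$. An evaluator that solves Problem 3.1 for every deterministic mechanism must, in the worst case, make at least*

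$$\frac{nD}{2\cdot10^4\,\epsilon^2}\,\ln\frac1{4\xi}$$

*calls. Conversely, $n\lceil3D\epsilon^{-2}\ln(2/\xi)\rceil$ calls suffice.*

**Remark.** For $s=1$, Theorem 6.7 of [15] prescribes $\lceil D/(\epsilon^2n)\rceil$ runs. Even with the further factor $1/\xi$ that Chebyshev's inequality requires, this is at most $n+D/(\epsilon^2\xi)$ calls. For $D=2$, $\epsilon=10^{-3}$ and $\xi=1/8$, Theorem 4.1 demands more than $69n$ calls. So that guarantee fails for some input mechanisms. Its proof omits the variance caused by the choice of discounts.

## 5 FAST-FORWARDING THE ONLINE DISCOUNT ALGORITHM

To avoid the factor $n$, we must use the form of (1). We first jump to the rounds where the largest index reaches a record low. After the last such round, we cross long stretches by deleting an arm that cannot be pulled. Few short stretches remain, and we treat them recursively.

### 5.1 Epochs and Queries

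Let $C_1$ be a sufficiently large constant depending only on $K$. Set

$$L=\lceil C_1\ln(n/\eta)\rceil,\qquad\delta=\sigma^2/L^3,\qquad\zeta=n^{-2}/4.$$

An *epoch* starts at a state $\mathbf a$ with round $t_0=|\mathbf a|$. A *region* of the epoch is a set

$$\mathcal R=\{\mathbf x:\mathbf a\le\mathbf x\le\mathbf c,\ |\mathbf x|\le\bar t\},$$

with integer caps $c_m\le\min\{n,(1+\delta)a_m\}$ and $\bar t\le n$. Vector inequalities are coordinatewise.

Define $\gamma_m=b(a_m,t_0)/(4t_0\ln t_0)$. The derivative $\partial_tb$ equals $b/(t\ln t)$ or half of it. Within an epoch, $b/(t\ln t)$ lies between $2\gamma_m$ and $4\gamma_m$. Hence, for counts $k$ of arm $m$ and rounds $t\le t'$ of the epoch,

$$\gamma_m(t'-t)\le b(k,t')-b(k,t)\le4\gamma_m(t'-t).\tag{2}$$

Directly from the definition, we also have $n^{-2}\le\gamma_m\le1/(t_0\sqrt{a_m})$.

For a set $A$ of arms, the *$A$-path* from a state repeatedly pulls the arm of $A$ with the largest index. Our basic task is to find the last state of the $A$-path inside a region.

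A *query* asks for the least $k\in[k_0,c_m]$, if any, with $W_m(k)/k\le F(k)$. Here $k_0\ge a_m$ and $F$ is nondecreasing. Finding the first count with $U_m(k,t)\le\tau$ for a fixed $t$ is an example. With high probability,

$$|W_m(k')-W_m(k)|\le L\sqrt{k'-k}\quad\text{for all }m\text{ and }0\le k\le k'\le n.\tag{3}$$

**Lemma 5.1.** *There is a bisection search that answers every query correctly when (3) holds. For a fixed query, the probability that (3) holds and the search exceeds $O(L^5)$ operations is at most $L2^{-L}$.*

### 5.2 Jumping to a Record Low

Let $|A|\ge2$. Let $h$ and $g$ be the arms of $A$ with the smallest and second smallest $\gamma_m$. We subtract a common potential from all indices:

$$V_m(\mathbf x)=U_m(x_m,|\mathbf x|)-\phi(\mathbf x).$$

This does not change the $A$-path. The *plain* potential is $\phi=0$. The *tilted* potential, used only when $\gamma_g\ge8\gamma_h$, is

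$$\phi(\mathbf x)=b(x_h,|\mathbf x|)+\gamma_gx_h/2.$$

Fix a height $\tau$. Pulling $m\in A$ is *legal* if $V_m>\tau$, and a state is *quiet* if no pull is legal. The next lemma is a least action principle in the sense of [3].

**Lemma 5.2.** *Start from $\mathbf k\in\mathcal R$ and make legal pulls in any order. If they leave $\mathcal R$, then the $A$-path from $\mathbf k$ has no quiet state in $\mathcal R$. If they reach a quiet state in $\mathcal R$, it is the first quiet state of the $A$-path.*

We may therefore choose a convenient order. Under the tilted potential, $V_h$ depends only on $x_h$. In that case we first move $h$ to its next count with $V_h\le\tau$ and leave it there.

We then repeat *sweeps*. A sweep from $\mathbf x$ moves every remaining arm $m\in A$ to the least $k\ge x_m$ with

$$U_m(k,|\mathbf x|)\le\tau+\phi(\mathbf x).$$

This takes one query per arm. The pulls are legal because, by (2), the index at each count of a swept arm rises at least as fast as $\phi$ during the sweep. We stop when nothing moves or when $\mathcal R$ is left.

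A *jump* finds, by binary search, the least $\tau\in\zeta\mathbb Z$ for which a quiet state is reached, and it moves to that state $\mathbf k$. Under (3), it suffices to search within $3L$ of $\max_{m\in A}\mu_m$. After a jump,

$$\max_{m\in A}V_m(\mathbf k)\le\tau,\qquad\max_{m\in A}V_m(\mathbf x)>\tau-\zeta\ \text{ for all }\mathbf x\in\mathcal R\text{ on the }A\text{-path}.\tag{4}$$

### 5.3 Crossing the Remaining Rounds

A jump can stop far from the end of the region. To go further, define for $m\in A$

$$\beta_m=\max\{\gamma_m,\gamma_g\},\qquad R_m=\Big(\frac{\sigma_m}{20a_m\beta_m}\Big)^2.\tag{5}$$

If $\beta_m\le8\gamma_m$, then $R_m\ge\sigma^2t_0^2/(160^2a_m)\ge\delta a_m$. So an arm can advance by more than $R_m$ within an epoch only if it is $h$ and the tilted potential is available. The tilted jump controls this case.

**Lemma 5.3.** *Under (3), after a tilted jump the $A$-path pulls $h$ at most $(160L)^2R_h+1$ more times inside $\mathcal R$.*

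Now consider a plain jump that ends at round $t$ and height $\tau$, in a region with at most $\ell$ rounds left. Call a count $k$ of arm $m$ *low* if

$$U_m(k,t)\le\tau+5\beta_m\ell.$$

Put $z(m)=h$ for $m\ne h$, and $z(h)=g$.

**Lemma 5.4.** *From the end of this jump onward, the $A$-path never pulls $z(m)$ at a state of $\mathcal R$ in which the count of $m$ is not low.*

Thus, while $m$ is not low, we may delete $z(m)$ and solve a problem with fewer arms. For the other stretches we use shorter windows. Let $C_0\ge1$ be the absolute constant of Lemma 2 in the Appendix, and let $Q=(2KC_0)^4$. Define

$$\ell_0=n,\qquad\ell_{i+1}=K\Big\lceil C_0\max_{m}\frac{\min\{\ell_i,R_m/Q\}^{3/2}}{R_m^{1/2}}\Big\rceil,\tag{6}$$

and let $I$ be the first index with $\ell_I=K$.

Algorithms 1 and 2 update a common state $\mathbf k$. A *step* is one pull of the $A$-path. Each procedure returns as soon as the next step would leave its own region. This test is made on entry and after every jump, step or subcall.

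---

**ALGORITHM 1:** Advance$(A,\mathcal R)$

1. If $|A|=1$, raise the count of its arm as far as $\mathcal R$ permits, and return.
2. If $\gamma_g\ge8\gamma_h$, make a tilted jump.
3. Repeat: call Cross$(A,0,\mathcal R\cap\{x_h\le k_h+R_h\})$, then take one step.

---

**ALGORITHM 2:** Cross$(A,i,\mathcal R)$, where at most $\ell_i$ rounds of $\mathcal R$ remain

1. If $i=I$, take single steps until the procedure returns.
2. Make a plain jump. Define low counts from this jump, with $\ell=\ell_i$.
3. Repeat the following *pass*:
   - (a) For each $m\in A$ in turn, if $k_m$ is not low: query its next low count $e$ (with $e=\infty$ if there is none), call Advance$(A\setminus\{z(m)\},\mathcal R\cap\{x_m<e\})$, and take one step.
   - (b) Call Cross$(A,i+1,\mathcal R\cap\{|\mathbf x|\le|\mathbf k|+\ell_{i+1}\})$.

---

To reach round $n'\le n$, start from $(1,\dots,1)$. Call Advance with all arms, on the largest region of the epoch with $\bar t=n'$. If round $n'$ has not been reached, take one step and open a new epoch.

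### 5.4 Complexity Analysis

We must bound the numbers of sweeps and passes. Both produce the same pattern, in which a walk keeps returning to a thin band without falling through it.

**Definition 5.5.** Fix a nonempty set $A'$ of moving arms and rates $\beta_m$, either those of (5) or $\beta_m=\gamma_m$. Define $R_m$ and $\ell_i$ from these rates, with the maximum in (6) taken over $A'$. Confine each $m\in A'$ to a fixed interval of counts in the epoch, of length at most $R_m$.

An *$i$-episode of length $r$* consists of a round $t$ of the epoch, a height $\tau$, and vectors $\mathbf x^0\le\dots\le\mathbf x^r$ that differ only on $A'$. They must satisfy, for all $m\in A'$:

- (E1) $|\mathbf x^j|-|\mathbf x^{j-1}|\ge\ell_{i+1}$ for $1\le j\le r$;
- (E2) $U_m(x^j_m,t)\le\tau+5\beta_m\ell_i$ for $0\le j\le r$;
- (E3) $U_m(k,t)\ge\tau-5\beta_m\ell_i$ for $x^0_m\le k<x^r_m$.

Episodes are *successive* if each begins at or above the last vector of the previous one.

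**Lemma 5.6.** *We have $I=O(K\log L)$. Moreover, on an event $\mathcal G$ of probability at least $1-\eta$:*

1. *inequality (3) holds, and every query that the algorithms can make costs $O(L^5)$ operations;*
2. *in every setting of Definition 5.5, any $q$ successive $i$-episodes with $i<I$ have total length at most $21K(q+L)$.*

The term $L$ in the last bound is additive. The work therefore grows only by a constant factor at each of the $O(K\log L)$ scales.

**Theorem 5.7.** *Fix $K\ge2$. Let the $\mu_m$ be arbitrary reals, and let $\sigma_m\in[\sigma,1]$, $n\ge K$ and $\eta\le1/2$. With probability at least $1-\eta$, simultaneously for all $K\le n'\le n$, the procedure above returns $\mathbf N(n')$ exactly and uses*

$$O\big(\sigma^{-2}\log^{C}(n/\eta)\big)$$

*operations. Here $C=O(K^2\log K)$, and the implied constant depends only on $K$.*

**Remark.** The means need not be separated. The theorem covers tied arms and gaps that shrink with $n$ at any rate. Aborting at the stated bound makes it a worst-case running time.

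## 6 MULTIPLE STARS AND HUMAN FACTORS

Ratings do not affect $\mathbf N(t)$. It therefore suffices to split the sales into a few blocks, each made with a constant number of stars, and to fast-forward to the end of each block.

**Theorem 6.1.** *Fix $M$, and assume $n_s>M$ and $P^+-P^-\ge1/2$. For the online discount algorithm, one can generate a pair that equals $(T,G)$ with probability at least $1-\eta$, using $O(s(D/\alpha)^2\,\mathrm{polylog}(n_s/\eta))$ operations in expectation.*

The eBay estimates in [15] give $P^+-P^-=0.992$, so they meet the assumption on ratings.

**Corollary 6.2.** *For fixed $M$, $n_s>M$ and unbiased ratings, Problem 3.1 for the online discount algorithm can be solved in*

$$O\big(sD^3\alpha^{-2}\epsilon^{-2}\,\mathrm{polylog}(n_sD/(\epsilon\xi))\big)$$

*operations.*

For fixed $M$, $D$ and $\alpha$, the dependence on the number of sales is thus polylogarithmic for this algorithm, while Theorem 4.1 shows that it is linear for black-box mechanisms.

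## 7 RELATED WORK

The model, the discount algorithm and its Monte Carlo evaluation come from Xie, Ma and Lui [15]. Xie, Li and Lui [14] later studied a long-term profit version by reinforcement learning. Our lower bound reduces to estimating the bias of a rare coin, whose cost is classical [6]. The additional factor $n$ comes from hiding the rare event at an unknown sale.

Several works describe the pull counts of UCB asymptotically. Kalvit and Zeevi [10] determine limiting sampling rates, and Chen and Lu [5] prove a central limit theorem for two arms. Han, Khamaru and Zhang [9] give a fixed-point approximation for Gaussian rewards and a horizon-tuned bonus. Their relative error bound decays like a power of $1/\log n$ for the standard tuning. Theorem 5.7 instead gives the exact counts of a run, for exponential waiting times and a bonus that changes every round.

Our method builds on several known ideas. When idle indices do not move, an index policy is described by running minima, as in the theory of Gittins indices [13]. Lemma 5.2 is the standard least action argument, stated in general form by Bond and Levine [3]. Friedrich and Levine [7] used that principle to speed up the simulation of growth models, and Bringmann et al. [4] proved a speed-up for internal diffusion limited aggregation. Lazy generation of large random objects is developed in [2, 8], and first-passage sampling by adaptive bisection appears in [12]. The parts new here are the potentials that make the principle apply to UCB, the deletion of arms, and the episode bound.

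## 8 CONCLUSION

We determined the black-box cost of estimating the one-star ramp-up time up to a constant factor. Replaying the sales is optimal in that setting. For the UCB discount algorithm with a fixed number of levels and fixed $D/\alpha$, replay can be replaced by a polylogarithmic computation that is exact with high probability. We leave open whether the running time can also be made polynomial in the number of levels, and whether the factor $\sigma^{-2}$ can be removed.

## APPENDIX

We begin with two facts about a single walk $W(k)=\sum_{j\le k}(1-E_j)$.

**Lemma 1.** *For $B\ge0$ and an integer $v\ge1$,*

$$\mathbb P\big[W(j)\ge-B-j/\sqrt v\ \text{ for all }j\le v\big]\le5(B+1)/\sqrt v.$$

*Proof.* Assume $v>25$, since otherwise the bound is trivial. Let $\theta=4/\sqrt v$ and $X_j=B+j/\sqrt v+W(j)$. Then $e^{-\theta X_j-\psi j}$ is a martingale, where

$$\psi=-\theta-\theta/\sqrt v-\ln(1-\theta)\ge\theta^2/2-\theta/\sqrt v=4/v.$$

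Stop when $X_j<0$ or at $j=v$. By memorylessness, the undershoot below zero is standard exponential. If $\pi$ is the probability in the statement, optional stopping gives

$$e^{-\theta B}\le\frac{1-\pi}{1-\theta}+\pi e^{-4}.$$

Hence $\pi(1-e^{-4})\le1-(1-\theta)e^{-\theta B}\le\theta(B+1)$. □

Let $J$ be an integer interval of length $w\ge1$. A function $f(k)=f_0+f_1k+f_2\sqrt k$ is *gentle* if it changes by at most $w^{-1/2}$ between consecutive points of $J$.

A *$(B,v)$-shelf* is a sequence $k_0<\dots<k_{21}$ in $J$, with gaps at least $v$, for which some gentle $f$ satisfies

$$W\ge f\ \text{ on }[k_0,k_{21}),\qquad W(k_j)\le f(k_j)+B\ \text{ for all }j.$$

Shelves are *disjoint* if their intervals $[k_0,k_{21})$ are disjoint.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. If $B>0$ and the integer $v$ satisfies $v\ge C_0B^{3/2}w^{1/4}$, then $J$ contains $q$ disjoint shelves with probability at most $2^{-q}$.*

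*Proof.* We may assume $v\le w$. Put $\rho=\sqrt w/B$. Then

$$v\ge C_0B^2\rho^{1/2},\qquad w/v\le\rho^{3/2},\qquad\rho\ge C_0^{2/3}.$$

We show that, given the past at any stopping time $j_0\in J$, a shelf starts at or after $j_0$ with probability at most $1/2$. The earliest right end of such a shelf is again a stopping time, so the lemma follows by iteration.

*Reducing to finitely many curves.* By Kolmogorov's inequality, with probability at least $3/4$ we have $|W(k)-W(j_0)|\le2\sqrt w$ for all $k\ge j_0$ in $J$. The curve of a shelf then satisfies $|f-W(j_0)|\le4\sqrt w$ on $J$.

These curves lie in a ball of a normed space of dimension at most three. A volume argument gives at most $(1+8\rho)^3\le(9\rho)^3$ gentle curves $\tilde f$ that approximate all of them uniformly within $B$.

*One trial.* Fix $\tilde f$ and a stopping time $j$. Let $\kappa$ be the first count after $j$ with $W(\kappa)\le\tilde f(\kappa)+2B$. The trial ends at $\kappa+v-1$. It *succeeds* if this count lies in $J$ and $W\ge\tilde f-B$ on $[\kappa,\kappa+v-1]$.

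The undershoot at $\kappa$ stochastically dominates a standard exponential. It is therefore at most $3B$ with probability at most $\min\{1,3B\}$. If $v\ge2$, Lemma 1 bounds the conditional probability of surviving the other $v-1$ steps by $5(3B+1)/\sqrt{v-1}$. In either case, a trial succeeds with conditional probability at most

$$43B/\sqrt v\le\rho^{-1/4},$$

provided $C_0\ge43^2$.

*Union bound.* Given a shelf, take $\tilde f$ within $B$ of its curve. Start at the point of $j_0+v\mathbb Z$ in $[k_0,k_0+v)$, and run trials one after another. By induction, the $i$th trial has $\kappa\le k_i$ and ends before $k_{i+1}$. Thus the first 20 trials succeed.

There are at most $2\rho^{3/2}$ starting points. The probability of a shelf is therefore at most

$$\tfrac14+(9\rho)^3\cdot2\rho^{3/2}\cdot\rho^{-5},$$

which is at most $1/2$ when $C_0$ is large. □

**Proof of Theorem 4.1.** For the upper bound, record $\sum_i1/(\lambda_0P_{m_i})$ in each run, where $m_i$ is the level of sale $i$. This quantity has mean $\mathbb E[T]$, and its largest and smallest possible values differ by a factor of at most $D$. By the multiplicative Chernoff bound, the average of $r$ runs fails with probability at most $2e^{-r\epsilon^2/(3D)}$.

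For the lower bound, take a table of bits $y_{c,i}$ with $1\le c\le H$ and $2\le i\le n$. It defines the following mechanism. The first sale uses level $M$. Its waiting time falls in one of $H$ equiprobable intervals, which selects a row $c$. Sale $i\ge2$ uses level $0$ if $y_{c,i}=1$ or the history already contains a level-$0$ sale. Otherwise it uses level $M$. Any call can be answered by reading at most one bit.

Let the bits be independent Bernoulli$(q)$ variables. As $H\to\infty$, the value $\lambda_0P_M\mathbb E[T]$ of this mechanism converges in probability to

$$\Psi(q)=n+(D-1)\sum_{j=1}^{n-1}\big(1-(1-q)^j\big).$$

Take $q_0=1/(nD)$ and $q_1=(1+100\epsilon)q_0\le1/n$. Then $\Psi(q_1)\le n+Dq_1n^2/2\le2n$. Also $\Psi'(q)\ge(D-1)n(n-1)/(2e)$ for $q\le1/n$. Hence

$$\Psi(q_1)-\Psi(q_0)\ge\frac{100\epsilon n}{8e}>4.5\,\epsilon n.$$

An evaluator with at most $r$ calls therefore distinguishes $q_0$ from $q_1$ using $r$ coin flips. Each of its two error probabilities is at most $\xi+o(1)$.

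By the Bretagnolle–Huber inequality [11, Theorem 14.2], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Here

$$\mathrm{KL}\le r\,\frac{(q_1-q_0)^2}{q_0(1-q_0)}\le\frac{2\cdot10^4\epsilon^2r}{nD}.$$

Letting $H\to\infty$ gives the bound. □

**Proof of Lemma 5.1.** Drop the subscript $m$ and write $Y(k)=W(k)/k$. For $k\le k'$, inequality (3) gives

$$|Y(k')-Y(k)|\le\frac{L\sqrt{k'-k}}{k'}+\frac{L(k'-k)}{k'\sqrt k}\le\frac{2L\sqrt{k'-k}}k.\tag{7}$$

Search the dyadic subintervals of $[k_0,c_m]$ depth first, from left to right. Discard $[i,j]$ if

$$Y(j)>F(j)+2L\sqrt{j-i}/k_0,$$

and otherwise split it. Return the first singleton that is not discarded. By (7) and the monotonicity of $F$, a discarded interval contains no solution.

Fix a dyadic length $v$. Call $j$ *near* if $Y(j)\le F(j)+2L\sqrt v/k_0$ and $|W(j)|\le L\sqrt j$. Under (3), every split interval of this scale, except possibly the last, ends at a near count that precedes all solutions. These counts are at least $v$ apart.

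Put $v'=2500L^2v$. Suppose that $j$ is near, that $j+v'\le c_m$, and that $(j,j+v']$ contains no solution. Then $Y(j+i)>Y(j)-2L\sqrt v/k_0$ for $1\le i\le v'$. It follows that

$$W(j+i)-W(j)\ge-4L\sqrt v-iL/\sqrt{k_0}.$$

Since $v'\le\delta k_0$, we have $L/\sqrt{k_0}\le1/\sqrt{v'}$. By Lemma 1, this event has conditional probability at most $1/2$.

Start such a trial at the first near count. Start each later trial at the first near count at or after the end of the previous trial. If more than $2500L^3+1$ intervals of this scale are split, then $L$ trials in a row find no solution. This has probability at most $2^{-L}$. There are at most $L$ scales, and each value of $W$ costs $O(L)$ operations. □

**Proof of Lemma 5.2.** We claim that $V_m$ does not decrease when another arm of $A$ is pulled. This is clear for the plain potential, and for $m=h$ under the tilted one. In the remaining case, (2) shows that $U_m$ gains at least $\gamma_g$, while $\phi$ gains at most $4\gamma_h+\gamma_g/2\le\gamma_g$.

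Let $\mathbf y\in\mathcal R$ be a quiet state with $\mathbf y\ge\mathbf k$ that agrees with $\mathbf k$ outside $A$. If $\mathbf k\le\mathbf x\le\mathbf y$ and $x_m=y_m$, then $V_m(\mathbf x)\le V_m(\mathbf y)\le\tau$. So every legal sequence stays below $\mathbf y$, and hence inside $\mathcal R$. This proves the first assertion.

The $A$-path is legal until its first quiet state. If another legal sequence ends at $\mathbf y$, the $A$-path must therefore have a first quiet state $\mathbf y'\le\mathbf y$. Exchanging the roles gives $\mathbf y\le\mathbf y'$. □

**Proof of Lemma 5.3.** Let the jump end at $\mathbf k$, and suppose that $h$ is later pulled at count $k_h+\Delta$ with $\Delta\ge1$. At that state, $V_h$ is the largest of the $V_m$. By (4) and (7),

$$\frac{2L\sigma_h\sqrt\Delta}{a_h}\ge\frac{\gamma_g\Delta}2-\zeta\ge\frac{\gamma_g\Delta}4.$$

Thus $\sqrt\Delta\le160L\sqrt{R_h}$. □

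**Proof of Lemma 5.4.** Write $z=z(m)$, so that $\max\{\gamma_m,\gamma_z\}=\beta_m$. Follow the minimum of the current indices of $m$ and $z$ along the $A$-path.

The pulled arm has the largest index. So at every step, one of these two arms attains the minimum and is not pulled. By (2), the minimum gains at most $4\beta_m$ per step. By (4), it starts at or below $\tau$.

If $z$ is pulled at $\mathbf x$, then $m$ attains the minimum there. Hence

$$U_m(x_m,t)\le U_m(x_m,|\mathbf x|)\le\tau+4\beta_m\ell,$$

and $x_m$ is low. □

**Proof of Lemma 5.6.** *The number of scales.* If the ceiling in (6) equals one, the sequence ends. Otherwise, let $m$ attain the maximum, and put $\bar\ell=\min\{\ell_i,R_m/Q\}$. Then

$$\ell_{i+1}\le2KC_0\,\bar\ell\,(\bar\ell/R_m)^{1/2}\le\bar\ell\,(\bar\ell/R_m)^{1/4}.$$

So the scales decrease, and $R_m/\ell_{i+1}\ge\max\{R_m/\ell_i,Q\}^{5/4}$. Since $R_m\le n^4$, each arm attains the maximum $O(\log L)$ times.

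*The event $\mathcal G$.* For $|\theta|\le1/2$, we have $\mathbb E[e^{\theta(1-E_{m,j})}]\le e^{\theta^2}$. Taking $\theta=\pm1/(2\sqrt{k'-k})$ shows that each inequality in (3) fails with probability at most $3e^{-L/2}$.

Every possible query is specified by a set of arms, $O(K)$ integers in $[0,n]$, and a height in $\zeta\mathbb Z$ within $3L$ of some $\mu_m$. The queries therefore belong to a deterministic family of size $(nL)^{O(K)}$.

Similarly, Definition 5.5 produces at most $n^{O(K)}$ tuples $(m,J,B,v)$, where $J$ is the interval of arm $m$ and

$$B=\ell_i/\sqrt{R_m},\qquad v=\ell_{i+1}/K.$$

Let $\mathcal G$ be the event that (3) holds, that all these queries obey the bound of Lemma 5.1, and that no tuple satisfying the hypothesis of Lemma 2 has $L$ disjoint shelves. Its complement has probability at most $(nL)^{O(K)}e^{-L/2}$. For large $C_1$, this is at most $\eta$, and also $L\ge Q^{3/2}$.

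*Counting.* By (E1), some arm advances by at least $v$ between any two consecutive vectors of an episode. Charge that pair of vectors to such an arm. We show that each arm $m$ is charged at most $21(q+L)$ times.

Let $w\le\min\{R_m,\delta a_m\}$ be the length of its interval. We may assume $w\ge v$, since otherwise it is never charged. If $\ell_i>R_m/Q$, then $v\ge R_m/Q^{3/2}$, and the arm is charged at most $Q^{3/2}\le L$ times.

Otherwise, (6) gives

$$v\ge C_0B^{3/2}R_m^{1/4}\ge C_0B^{3/2}w^{1/4}.$$

So the tuple satisfies the hypothesis of Lemma 2, and $B\le\sqrt w$. Since $w\ge1$, we have $a_m\ge L^3$. Hence $b(k,t)=2\sqrt{\ln t}/\sqrt k$ on the interval.

For an episode that charges $m$, define

$$f(k)=\frac k{\sigma_m}\big(\tau-5\beta_m\ell_i-\mu_m-b(k,t)\big)=f_1k-\frac{2\sqrt{\ln t}}{\sigma_m}\sqrt k.$$

Condition (E3) says that $W_m\ge f$ on $[x^0_m,x^r_m)$. Condition (E2) and $k\le2a_m$ give $W_m\le f+B$ at every $x^j_m$.

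Both bounds apply at $k_0=x^0_m$, so $|f(k_0)|\le(L+1)\sqrt{k_0}$. This gives $|f_1|\le(L+1+L/\sigma)/\sqrt{a_m}$, and therefore

$$|f'|\le\frac{4L}{\sigma\sqrt{a_m}}\le w^{-1/2}.$$

Thus $f$ is gentle. An episode that charges $m$ exactly $r_m$ times contains $r_m+1$ counts $x^j_m$ spaced at least $v$ apart. These form $\lfloor r_m/21\rfloor$ disjoint shelves. Shelves from successive episodes are also disjoint. On $\mathcal G$, the sum of the $r_m$ over the $q$ episodes is therefore at most $21(q+L)$. □

**Proof of Theorem 5.7.** We work on $\mathcal G$.

*Correctness.* Jumps stay on the $A$-path by Lemma 5.2. During a call in line 3(a) of Algorithm 2, the count of $m$ is not low. By Lemma 5.4, the paths for $A$ and $A\setminus\{z(m)\}$ then agree. Induction on $|A|$ and on $I-i$ shows that each procedure stops at the last state of the $A$-path in its region.

The next two parts each lead to the recurrence

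$$q_0=1,\qquad q_{i+1}\le2q_i+21K(q_i+L).\tag{8}$$

It implies $q_i\le(22K)^i(1+L)\le L^{O(K\log K)}$ for $i\le I$.

*The number of sweeps.* Fix a height $\tau$, and list the distinct states in $\mathcal R$ visited by the sweeps, including their starting state. Apply Definition 5.5 to the swept arms, with $\beta_m=\gamma_m$. The condition on intervals holds because $R_m\ge\delta a_m$.

An *$i$-block* is a consecutive part of the list that spans at most $\ell_i$ rounds. The whole list is a $0$-block. Split each $i$-block greedily into $(i+1)$-blocks, and let $q_i$ count the $i$-blocks.

Consider an $i$-block with first state $\mathbf y$. We claim that the first states of its second and later sub-blocks form an $i$-episode, with round $t=|\mathbf y|$ and height $\tau+\phi(\mathbf y)$.

- Greedy splitting gives (E1).
- Within the block, $0\le\phi-\phi(\mathbf y)\le\gamma_m\ell_i$ for every swept arm $m$. Each state after $\mathbf y$ passed the stopping test of a sweep at a round no earlier than $t$. This gives (E2).
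- Each count that was passed over failed that test at a round no later than $t+\ell_i$. Together with (2), this gives (E3).

These episodes are successive, so (8) holds. An $I$-block has at most $K+1$ states. A jump tests $O(L)$ heights, so it costs $L^{O(K\log K)}$ operations.

*The number of passes.* Fix a call Cross$(A,0,\cdot)$. Within it, each arm $m\in A$ is confined to an interval of length at most $R_m$. Let $q_i$ count the calls Cross$(A,i,\cdot)$ that it generates, and consider one of them.

In each pass that reaches line 3(b), record the count of every arm $m\in A$ just after its turn in line 3(a). We claim that the recorded vectors form an $i$-episode, with the round and height of the jump in line 2.

- If another pass follows, line 3(b) advanced exactly $\ell_{i+1}$ rounds. This advance lies between the two recorded vectors, which gives (E1).
- Each recorded count was already low, or it equals the low count $e$. This gives (E2).
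- When an arm is pulled, its current index exceeds $\tau-\zeta$ by (4). Then (2) and $\zeta\le\gamma_m$ give (E3).

The number of calls made in line 3(b) is at most the length of this episode plus one. Episodes from different calls are successive, so (8) holds again. The total number of passes is $L^{O(K\log K)}$.

*Total cost.* Every repetition of line 3 of Algorithm 1, except the last, advances $h$ by at least $\max\{1,R_h\}$. There are $O(L^2)$ repetitions. This follows from Lemma 5.3 if the tilted jump was made, and from $R_h\ge\delta a_h$ otherwise.

Thus Advance uses $L^{O(K\log K)}$ operations and at most that many calls with one arm fewer. Its full cost is $L^{O(K^2\log K)}$.

Finally, every epoch except the last multiplies some count by more than $1+\delta$. There are therefore $O(K\delta^{-1}\log n)=O(K\sigma^{-2}L^4)$ epochs. □

**Proof of Theorem 6.1.** By Hoeffding's inequality, the ramp-up takes at most

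$$n=\lceil4n_s+32\ln(2/\eta)\rceil$$

sales, except with probability $\eta/2$. We abort if it takes more. We apply Theorem 5.7 with this $n$ and with failure probability $\eta/2$.

Let $\Delta(r)\ge1$ be the distance from score $r$ to the nearest score with a different number of stars. From score $r$, the next $\Delta(r)$ sales are all made with the same number of stars. The score can reach $n_s$ only at the end of this block. We generate the block's net rating by one multinomial draw.

Every sale in this block is made at a score $r'$ with $\Delta(r')\le2\Delta(r)$. The number of blocks is therefore at most $\sum_i2/\Delta(r_i)$, where $r_i$ is the score before sale $i$.

The expected number of visits to any score is at most $1/(P^+-P^-)\le2$. For a score $r<0$ it is at most $2\cdot3^r$, because $P^-/P^+\le1/3$. Summing a harmonic series within each star gives $O(s\log n_s)$ blocks in expectation.

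Compute $\mathbf N$ at the end of each block. The states before round $K$ are known explicitly. If the count of arm $m$ goes from $k$ to $k'$ in a block with $j$ stars, these sales take time

$$\frac{k'-k-W_m(k')+W_m(k)}{\lambda_jP_m}$$

and earn $(k'-k)(u-pd_m)$. Summing over arms and blocks gives $T$ and $G$. □

**Proof of Corollary 6.2.** In the last display, replace the numerator by $k'-k$. The resulting sum has mean $\mathbb E[T]$. With unbiased ratings, it lies between two deterministic bounds whose ratio is $D$.

Average $r=\lceil3D\epsilon^{-2}\ln(4/\xi)\rceil$ independent runs, each generated with $\eta=\xi/(2r)$. All runs are exact with probability at least $1-\xi/2$. By the Chernoff bound, the average of exact runs fails with probability at most $\xi/2$. □
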